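# A Sharp Cycle-Length Condition for Convergence of Credit-Assignment CMAC with Running Activation Counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The credit-assignment cerebellar model articulation controller (CA-CMAC) divides each error among the activated cells in inverse proportion to their activation counts. Its known convergence theorem freezes these counts and presents each sample once per cycle. This paper treats counts that change during learning and cycles that present each sample at least once, in any order. Let the $t$-th cycle have length $\ell_t$ and learning rate $\beta_t>0$, with $\sup\beta_t<2$. If $\ell_t=o(t\beta_t)$ and the desired outputs are representable, then for every noise sequence the limiting training error is at most a constant times that of a lookup table. The credit correlation matrix may be singular and the ratios of the counts unbounded. For sub-Gaussian noises and $\beta_t=\beta t^{-\alpha}$, $0<\alpha<1$, the same assumptions give an error $O(t^{-\alpha/2}\sqrt{\log t})$ with probability one. The condition is sharp in order. For one fixed CMAC and every nonincreasing sequence $\beta_t\le1$ with $\inf t\beta_t>0$, some order with $\ell_t=O(t\beta_t)$ makes the noiseless error unbounded.

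**Key words:** cerebellar model articulation controller; credit assignment; learning convergence; variable metric; stochastic approximation

## Introduction

The cerebellar model articulation controller (CMAC) of Albus [1] stores a function in overlapping memory cells, so correcting one sample disturbs others. Wong and Sideris [2] studied its cyclic learning through the Gauss–Seidel iteration. Yao and Zhang [3] treated learning rates in $(0,2)$ and noisy samples, and He et al. [4] removed a positive definiteness assumption. Su et al. [5] proposed the credit-assignment CMAC (CA-CMAC), in which frequently activated cells receive smaller corrections.

Zhang et al. [6] gave the convergence theorem that we improve. Their Theorem 3 states that CA-CMAC converges under independent, identically distributed noises of mean zero and finite variance when $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. Their analysis uses a constant credit matrix, an invertible credit correlation matrix, and one presentation of each sample per cycle. In the algorithm itself the credits change at every presentation, and an online learner may meet some samples much more often than others.

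General results cover parts of this problem. Li [7] characterized the noises under which the Robbins–Monro procedure converges. Nguyen et al. [8] replaced square summability by $\sum\beta_t^p<\infty$ for noises with $p$ moments. Both concern a fixed mean field. Each CA-CMAC step is also a relaxed projection in a metric determined by the counts. Aharoni et al. [9], Meshulam [10], and Bauschke and Tung [11] proved boundedness of projections in arbitrary order, but in a fixed metric. The variable metric theory of Combettes and Vũ [12] requires summable relative increases of the metric. With unequal cycles, CA-CMAC has no fixed mean field, and the ratios of its counts may oscillate forever or tend to infinity.

In this paper we determine how long the cycles may be. Theorems 2 and 3 give convergence results under $\ell_t=o(t\beta_t)$, and Theorem 3 contains the theorem of Ref. [6]. Theorem 4 shows that $o$ cannot be replaced by $O$. In particular, the rate $1/t$ can diverge on cycles of bounded length, while conventional CMAC converges on the same sequence of samples.

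## 1 Credit-Assignment CMAC Algorithm with General Cycles

There are $n$ samples and $N$ cells. Sample $k$ has an association vector $A_k\in\{0,1\}^N$ with $g$ ones and a desired output $Y_k$. Every cell is activated by some sample. Put $A=[A_1,\dots,A_n]$, and let $|\cdot|$ denote the maximum norm.

For positive counts $f=(f(1),\dots,f(N))$, the credit matrix is $F=\operatorname{diag}(1/f(j))$. Define
$$\gamma_k(f)=\frac1{A_k^{\mathrm T}FA_k},\qquad p_k(f)=\gamma_k(f)FA_k. \tag{1}$$
The entries of $p_k(f)$ are nonnegative and sum to one. They do not change when $f$ is multiplied by a positive number.

At presentation $s=0,1,\dots$, sample $k_s$ is observed with noise $\eta_s$. Cycle $t\ge1$ consists of the presentations $s_t\le s<s_{t+1}$ and contains every sample at least once. Its length is $\ell_t=s_{t+1}-s_t$. Within this cycle the weights obey
$$W_{s+1}=W_s+\beta_t\,p_{k_s}(f_s)\,(Y_{k_s}+\eta_s-A_{k_s}^{\mathrm T}W_s). \tag{2}$$
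Throughout, $W_0$ is fixed and $0<\beta_t\le\bar\beta$, where $1\le\bar\beta<2$.

We allow any positive counts with $f_{s+1}\ge f_s$ entrywise. Put
$$\mu_t=\min_j f_{s_t}(j),\qquad \delta_t=\|f_{s_{t+1}}-f_{s_t}\|_1 .$$
Our convergence condition is
$$\delta_t=o(\beta_t\mu_t),\qquad \sum_t\beta_t\mu_t=\infty. \tag{3}$$
Two cases are of particular interest.

- *Running counts* start from one and satisfy $f_{s+1}=f_s+A_{k_s}$. Here $\delta_t=g\ell_t$ and $\mu_t\ge t$, so Condition (3) follows from $\ell_t=o(t\beta_t)$.
- *Frozen counts* do not depend on $s$, and include conventional CMAC. Here Condition (3) is just $\sum\beta_t=\infty$.

The training error is $r_s=A^{\mathrm T}W_s-Y$. Choose $W^\circ$ to minimize $|Y-A^{\mathrm T}W^\circ|$, and put $\zeta=Y-A^{\mathrm T}W^\circ$. The desired outputs are *representable* if $\zeta=0$.

In Ref. [6] the counts are frozen and $W_s=FA\Delta'_s$, where $\Delta'_s$ is the vector of accumulated corrections. Then $r_s=D\Delta'_s-Y$, with credit correlation matrix $D=A^{\mathrm T}FA$. If $D$ is invertible, then $\zeta=0$, and $r_s\to0$ is equivalent to $\Delta'_s\to D^{-1}Y$.

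## 2 The Convergence Property of CA-CMAC with Changing Credits

We first construct a function whose decrease in one cycle can be compared with the growth of the counts. Trapping successive projections by using the intersections of their hyperplanes is an idea from the boundedness theory [9,10]. The function needed here must also tolerate counts that change and overtake one another. Unless stated otherwise, constants in this section depend only on $A$ and $\bar\beta$. The letter $C$ may denote different constants.

Let $U=\operatorname{span}\{A_k\}$, $[u]=|A^{\mathrm T}u|$, and $\langle x,y\rangle_f=\sum_jf(j)x_jy_j$. For a subspace $S\subset U$, let $\Pi_S$ be the projection onto $FS$ that is orthogonal in this inner product. Put
$$E_S(u)=\|\Pi_Su\|_f^2=\min\{\|x\|_f^2:\ v^{\mathrm T}x=v^{\mathrm T}u\text{ for all }v\in S\}. \tag{4}$$
For a set $J$ of cells, $S^J$ denotes the subspace of vectors in $S$ that vanish on $J$.

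Define finite sets $G_J\subset U^J$ by elimination. Start with $G_\emptyset=\{A_1,\dots,A_n\}$. For each $j\in J$, put into $G_J$ all $v\in G_{J\setminus\{j\}}$ with $v_j=0$, and all vectors $v_jv'-v'_jv$ with $v,v'\in G_{J\setminus\{j\}}$.

Given a positive vector $\varphi$, sort the cells so that $\varphi_{(1)}\le\dots\le\varphi_{(N)}$, breaking ties by index. Let $J_i$ consist of the first $i$ cells. Let $\mathcal S(\varphi)$ be the family of spans of subsets of $G_{J_0}\cup\dots\cup G_{J_N}$. It contains $\{0\}$ and $U$, and is closed under $S\mapsto S+\mathbb RA_k$. Moreover, for $S\in\mathcal S(\varphi)$,
$$S^{J_i}\text{ is spanned by a subset of }G_{J_i}\cup\dots\cup G_{J_N}. \tag{5}$$
This follows by induction on $i$. The generators that do not vanish at the next cell all lie in $G_{J_i}$. If there are any, use one to eliminate that entry from the others, and then discard it.

As $\varphi$ varies, only finitely many subspaces occur. We use the theorem of Dikin, Stewart, and Todd [13,14]: *if $B$ has full column rank, then $FB(B^{\mathrm T}FB)^{-1}$ is bounded over all positive diagonal matrices $F$.* If the columns of $B$ form a basis of $S$, then $\Pi_S=FB(B^{\mathrm T}FB)^{-1}B^{\mathrm T}$, and $B^{\mathrm T}u$ is a linear function of $A^{\mathrm T}u$. Hence all our subspaces satisfy
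$$|\Pi_Su|\le c_0[u]\le c_0g|u|. \tag{6}$$

The pivot set of $S$ is $P(S)=\{i:S^{J_{i-1}}\ne S^{J_i}\}$. For a constant $M>4$ to be chosen, define
$$\theta(P)=M^{\sum_{i\in P}2^i},\qquad \theta_S=\theta(P(S)),\qquad \kappa_S=\sum_{i\in P(S)}\varphi_{(i)}\,\theta\big(P(S)\cap[i,N]\big),$$
$$Q_S(u)=E_U(u)-E_S(u)+\kappa_S-\kappa_U,\qquad V(u)=\max_{S\in\mathcal S(\varphi)}Q_S(u).$$
We write $Q_S(u;f,\varphi)$ and $V(u;f,\varphi)$ when necessary. We call $\varphi$ a *scale* for $f$ if $\varphi/2\le f\le2\varphi$.

**Theorem 1** There are constants $M$ and $K\ge1$ with the following properties. Let $\varphi$ be a scale for $f$, and let $\mu=\min_jf(j)$.

a) $0\le V(u)\le C[u]^2\max_jf(j)$, and $V(u)=0$ if $[u]\le1$.

b) If $V(u)\le\mu$, then $[u]\le K$.

c) Let $u'=u-\beta p_k(f)(A_k^{\mathrm T}u-b)$, where $|b|\le1$ and $0<\beta\le\bar\beta$. For $S\in\mathcal S(\varphi)$,
$$Q_S(u')=Q_S(u)\ \text{ if }A_k\in S,\qquad Q_S(u')\le V(u)-\beta\mu\ \text{ if }A_k\notin S.$$

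**Proof** Write $a=A_k$ and $S^+=S+\mathbb Ra$. Put
$$\xi_S(u)=a^{\mathrm T}(u-\Pi_Su),\qquad h_S=\min_{v\in S}\sum_j\frac{(a_j-v_j)^2}{f(j)}.$$
The vector $y=Fa-\Pi_SFa$ satisfies $\|y\|_f^2=h_S$ and $\langle y,u\rangle_f=\xi_S(u)$. Since $E_U(u)-E_S(u)=\|(\Pi_U-\Pi_S)u\|_f^2$, we have
$$Q_S(u+\lambda Fa)-Q_S(u)=2\lambda\xi_S(u)+\lambda^2h_S. \tag{7}$$
The right side vanishes if $a\in S$.

Suppose $a\notin S$. Then $P(S^+)=P(S)\cup\{i\}$ for one new pivot $i$. The restriction of $a$ to $J_i$ lies outside the restriction of $S$ to $J_i$. Its Euclidean distance from that subspace has a positive lower bound, because there are finitely many cases. After enlarging $c_0$, we obtain
$$E_{S^+}(u)-E_S(u)=\frac{\xi_S(u)^2}{h_S},\qquad h_S\ge\frac1{c_0\varphi_{(i)}},\qquad \kappa_{S^+}-\kappa_S\ge M\varphi_{(i)}\theta_S. \tag{8}$$
For the last inequality, no old term of $\kappa_S$ decreases, and the new term is at least $M\varphi_{(i)}\theta_S$ because $2^i>\sum_{1\le l<i}2^l$.

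For every $l\ge1$, we have $P(S^{J_l})=P(S)\cap(l,N]$. Thus
$$0\le\kappa_S-\kappa_{S^{J_l}}\le N\varphi_{(l)}\theta_S. \tag{9}$$
Consequently,
$$Q_{S^{J_l}}(u)\le Q_S(u)+\mu\ \text{ for all }l\quad\Longrightarrow\quad|\Pi_Su|^2\le(2N+1)\theta_S. \tag{10}$$
Indeed, $\Pi_{S^{J_l}}u$ vanishes at the $l$-th cell $j$, so
$$f(j)(\Pi_Su)_j^2\le E_S(u)-E_{S^{J_l}}(u)\le N\varphi_{(l)}\theta_S+\mu\le(2N+1)f(j)\theta_S .$$

For a), note that $Q_U=0$ and $\kappa_S\le\kappa_U$. Hence $0\le V\le E_U$, and Formula (6) gives the upper bound. If $[u]\le1$, then $|\xi_S(u)|\le1+gc_0$. For large $M$, Formula (8) gives $Q_S(u)\le Q_{S^+}(u)$. Adding association vectors until $U$ is reached gives $Q_S(u)\le0$.

For b), apply Formula (10) with $S=U$ and use $[u]=[\Pi_Uu]$.

The first assertion of c) follows from Eq. (7). For the second, let $S$ maximize $Q_S(u')$ among the members of $\mathcal S(\varphi)$ not containing $a$. Suppose that
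$$Q_S(u')>V(u)-\beta\mu. \tag{11}$$
Write $\rho=a^{\mathrm T}u-b$ and $\gamma=\gamma_k(f)\ge\mu/g$, so that $u=u'+\beta\gamma\rho Fa$.

No $S^{J_l}$ contains $a$, so Formula (10) applies at $u'$. For $S'=S^{J_l}$ with $0\le l\le N$, we have $\Pi_{S'}=\Pi_{S'}\Pi_S$. Since $a^{\mathrm T}u'=(1-\beta)\rho+b$, Formula (6) gives
$$|\xi_{S'}(u')-(1-\beta)\rho|\le c_1\sqrt{\theta_S}, \tag{12}$$
where $c_1$ is independent of $M$.

On the other hand, $Q_{S^+}(u')=Q_{S^+}(u)\le V(u)<Q_S(u')+2\mu$. By Formula (8) and $\mu\le2\varphi_{(i)}$, this implies $\xi_S(u')^2\ge(M-4)\theta_S/c_0$. Put $\Lambda=\sqrt{(M-4)/c_0}-c_1$, which we can make as large as needed. Then
$$|\xi_S(u')|\ge\Lambda,\qquad |\rho|\ge|(1-\beta)\rho|\ge\Lambda\sqrt{\theta_S}.$$
In particular, $\beta\ne1$.

If $\beta<1$ and $\Lambda>c_1$, then $\xi_S(u')$ has the sign of $\rho$. Equation (7) gives $Q_S(u)-Q_S(u')\ge2\beta\gamma\Lambda^2\ge\beta\mu$ for large $\Lambda$. This contradicts Formula (11).

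If $\beta>1$, put $\tau=2-\bar\beta$, $L=16g/\tau$, $J=\{j:\varphi_j\le L\gamma\}$, and $S'=S^J$. Then
$$\gamma h_{S'}\ge\gamma\sum_{j\in J}\frac{a_j}{f(j)}\ge1-\frac{2g}L=1-\frac\tau8 .$$
For large $\Lambda$, Formulas (7) and (12) yield
$$Q_{S'}(u)-Q_{S'}(u')\ge\beta\gamma\rho^2\Big(2-\beta-\frac\tau4-\frac{2c_1}\Lambda\Big)\ge\frac\tau2\Lambda^2\gamma\theta_S .$$
By Formula (9), $Q_S(u')\le Q_{S'}(u')+NL\gamma\theta_S$. Once $\tau\Lambda^2/2\ge NL+2g$, we obtain $Q_S(u')\le V(u)-2\mu$, again a contradiction. ∎

### 2.1 Learning convergence without noises

We fix $M$ as in Theorem 1. The next two lemmas bound the cost of changing the counts and the scale.

**Lemma 1** If $f'\ge f$, then for every $S\in\mathcal S(\varphi)$,
$$|Q_S(u+d;f',\varphi)-Q_S(u;f,\varphi)|\le C[u]^2\|f'-f\|_1+C([u]+[u+d])\sum_jf'(j)|d_j|.$$

**Proof** Use the minimizer for $f$ in Eq. (4) as a competitor for $f'$. By Formula (6),
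$$0\le E_S(u;f')-E_S(u;f)\le c_0^2[u]^2\|f'-f\|_1 .$$
With counts $f'$ we have $E_S(u+d)-E_S(u)=\langle\Pi_S(2u+d),d\rangle_{f'}$, to which Formula (6) again applies. The same estimates hold for $U$. ∎

**Lemma 2** Suppose each entry of $\varphi'$ either equals the corresponding entry of $\varphi$ or is at least twice as large. Then
$$V(u;f,\varphi')\le V(u;f,\varphi)+C\|\varphi'-\varphi\|_1 .$$

**Proof** Assume $\varphi'\ne\varphi$, and let $x$ be the largest changed entry of $\varphi'$. Then $x\le2\|\varphi'-\varphi\|_1$. The set $J=\{j:\varphi'_j\le x\}=\{j:\varphi_j\le x\}$ is an initial segment of both orders. The remaining cells have the same positions and scale values in both.

Let $S\in\mathcal S(\varphi')$. By Formula (5), $S^J\in\mathcal S(\varphi)$. The numbers $\kappa_{S^J}$ and $\kappa_{U^J}$ are the same for both scales. By Formula (9), replacing $S,U$ by $S^J,U^J$ changes the corresponding $\kappa$ by at most $Cx$. Since $E_S\ge E_{S^J}$, we get $Q_S(u;f,\varphi')\le Q_{S^J}(u;f,\varphi)+Cx$. ∎

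A *block* is a finite run of consecutive cycles. The subscripts "in" and "out" denote values before its first presentation and after its last one.

**Lemma 3** There are constants $\varepsilon,C_1>0$ with the following property. Suppose that throughout a block, $\delta_t\le\varepsilon\beta_t\mu_t$ and
$$u_{s+1}=u_s-\beta_tp_{k_s}(f_s)(A_{k_s}^{\mathrm T}u_s-b_s)+d_s, \tag{13}$$
where $|b_s|\le Z$ and $\sum_jf_{s+1}(j)|d_s(j)|\le Z\|f_{s+1}-f_s\|_1$. Then
$$[u_s]\le K\max\{[u_{\rm in}],Z\}$$
throughout the block. Call the block *long* if its cycles satisfy $\sum_t\beta_t\mu_t\ge C_1\max_jf_{\rm in}(j)$. For a long block,
$$[u_{\rm out}]\le\max\{[u_{\rm in}]/2,\ KZ\}.$$

**Proof** Let the block consist of the cycles $t',\dots,t''$, and take $\varepsilon\le1/2$. We first assume $Z\le1$ and estimate $V$ at a time before which $[u_s]\le2K^2$ has always held.

Fix $T$ with $t'\le T\le t''+1$. We choose the scales backward from cycle $T$. For $t'\le t\le T$, let $\varphi_t(j)$ be the least number of the form $2^{-i}f_{s_T}(j)$, $i=0,1,\dots$, that is at least $f_{s_t}(j)$. For $t\le t''$ we have $\delta_t\le\mu_t$, so $\varphi_t$ is a scale for all $f_s$ with $s_t\le s\le s_{t+1}$. Consecutive scales satisfy the hypothesis of Lemma 2. Also, for every $t_1$,
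$$\sum_{t=t_1}^{T-1}\|\varphi_{t+1}-\varphi_t\|_1=\|f_{s_T}-\varphi_{t_1}\|_1\le\sum_{t=t_1}^{T-1}\delta_t. \tag{14}$$

Split each presentation into two parts. The first is the learning step, which does not increase $V$ by Theorem 1c). The second adds $d_s$ and changes the counts. We have $\|d_s\|_1\le\delta_t/\mu_t\le1$, so $[\cdot]$ is bounded by a constant at all points involved. By Lemma 1, the second part changes each $Q_S$ by at most $C_2\|f_{s+1}-f_s\|_1$. Take $C_2\ge1$ large enough to serve in Lemma 2 as well, and set $\varepsilon=1/(4C_2)$.

Put $v_t=V(u_{s_t};f_{s_t},\varphi_t)$. For each $S\ne U$, cycle $t$ has a last presentation with $A_{k_s}\notin S$. Apply Theorem 1c) there. The later learning steps of the cycle leave $Q_S$ unchanged. Therefore
$$v_{t+1}\le\max\{0,\ v_t-\beta_t\mu_t+C_2\delta_t\}+C_2\|\varphi_{t+1}-\varphi_t\|_1 .$$
If this maximum is positive for all $t'\le t<T$, we sum the inequalities, using Formula (14) and $2C_2\delta_t\le\beta_t\mu_t/2$. Otherwise we sum from the last index $t_1$ at which it is zero, and obtain $v_T\le C_2\delta_{t_1}\le\mu_T/2$. In both cases,
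$$v_T\le\max\Big\{v_{t'}-\frac12\sum_{t=t'}^{T-1}\beta_t\mu_t,\ \frac{\mu_T}2\Big\}. \tag{15}$$
Within a cycle $T\le t''$, the value of $V$ exceeds $v_T$ by at most $C_2\delta_T\le\mu_T/2$.

The lemma is trivial if $[u_{\rm in}]=Z=0$. Otherwise, for the first assertion, divide $u,b,d$ by $\max\{[u_{\rm in}],Z\}$. Then $v_{t'}=0$ for every choice of $T$. If $[u]\le K$ at all times before $s$, the preceding estimates give $V\le\mu_T$ at time $s$, so $[u_s]\le K$ by Theorem 1b). Induction proves the assertion.

For the second, divide instead by $\max\{[u_{\rm in}]/(2K),Z\}$. The first assertion gives $[u_s]\le2K^2$, and Theorem 1a) gives $v_{t'}\le C\max_jf_{\rm in}(j)$. Take $C_1=2C$ and $T=t''+1$ in Formula (15). Theorem 1b) then gives $[u_{\rm out}]\le K$. ∎

**Theorem 2** If the samples are noiseless and Condition (3) holds, then $\limsup_s|r_s|\le C|\zeta|$. In particular, CA-CMAC with running counts learns all representable outputs whenever $\ell_t=o(t\beta_t)$.

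**Proof** The vector $u_s=W_s-W^\circ$ satisfies Eq. (13) with $b_s=\zeta_{k_s}$ and $d_s=0$. By Condition (3), all sufficiently late cycles satisfy $\delta_t\le\varepsilon\beta_t\mu_t$ and can be divided into consecutive long blocks. Apply Lemma 3 to each block and use $r_s=A^{\mathrm T}u_s-\zeta$. ∎

### 2.2 Learning convergence with noises

We compare CA-CMAC with a lookup table that has a separate weight for each sample. The error that the noises cause in this table is given by $z_0=0$ and
$$z_{s+1}(k_s)=(1-\beta_t)z_s(k_s)+\beta_t\eta_s,\qquad z_{s+1}(k)=z_s(k)\quad(k\ne k_s). \tag{16}$$

For the probabilistic statements, let $(\mathcal F_s)$ be a filtration. Assume that $k_s$, $f_s$, and the index and rate of the cycle containing $s$ are $\mathcal F_s$-measurable. Thus the order may depend on earlier errors. Assume that $\eta_s$ is $\mathcal F_{s+1}$-measurable and
$$\mathbb E(\eta_s\mid\mathcal F_s)=0,\qquad \mathbb E(\eta_s^2\mid\mathcal F_s)\le\sigma^2. \tag{17}$$

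**Theorem 3** a) For every noise sequence, Condition (3) implies
$$\limsup_s|r_s|\le C\big(|\zeta|+\limsup_s|z_s|\big).$$

In b)–d), assume $\zeta=0$ and Formula (17).

b) Suppose that, with probability one, Condition (3) holds and $\sum\ell_t\beta_t^2$ is at most a nonrandom constant. Then $r_s\to0$ with probability one. Convergence also holds in mean square if the counts are frozen, or if the order, cycles, counts, and rates are nonrandom.

c) Suppose the counts are running and each cycle presents each sample exactly once. If the rates are nonrandom, $\sum\beta_t=\infty$, and $\sum\beta_t^2<\infty$, then $r_s\to0$ with probability one and in mean square.

d) Suppose the counts are running, $\beta_t=\beta t^{-\alpha}$ with $0<\alpha<1$, and $\ell_t=o(t^{1-\alpha})$ with probability one. If $\mathbb E(e^{\lambda\eta_s}\mid\mathcal F_s)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then with probability one
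$$\max_{s_t\le s\le s_{t+1}}|r_s|=O\big(t^{-\alpha/2}\sqrt{\log t}\big).$$

Theorem 3 of Ref. [6] is the case of b) with frozen counts, $\ell_t=n$, and invertible $D$. Part c) shows that it remains true when the counts run. We need two more lemmas. To *restart* $z$ at a given time means to run Eq. (16) from zero at that time.

**Lemma 4** Suppose $\delta_t\le\varepsilon\beta_t\mu_t$ in a block. Restart $z$ at its beginning, and let $Z=|\zeta|+\max|z_s|$, the maximum being over the block, including its end. Then $|r_s|\le C(|r_{\rm in}|+Z)$ throughout the block. If the block is long, then $|r_{\rm out}|\le|r_{\rm in}|/2+CZ$.

**Proof** We subtract averaged noise, a standard device in stochastic approximation (see Ref. [15]). Put
$$u_s=W_s-W^\circ-\sum_iz_s(i)p_i(f_s).$$
Equations (2) and (16) give Eq. (13) with
$$b_s=\zeta_{k_s}+z_s(k_s)-\sum_iz_s(i)A_{k_s}^{\mathrm T}p_i(f_s),\qquad d_s=\sum_iz_{s+1}(i)\big(p_i(f_s)-p_i(f_{s+1})\big).$$
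Clearly $|b_s|\le CZ$.

Fix a sample $a=A_i$, and let $p,\gamma$ and $p',\gamma'$ correspond to counts $f$ and $f'\ge f$. Since $\partial\gamma/\partial f(j)=p_j^2\le1$, we have $|\gamma'-\gamma|\le\|f'-f\|_1$. Also,
$$f'(j)(p'_j-p_j)=a_j(\gamma'-\gamma)-(f'(j)-f(j))p_j .$$
Hence $\sum_jf_{s+1}(j)|d_s(j)|\le CZ\|f_{s+1}-f_s\|_1$. Now apply Lemma 3, together with $|r_s-A^{\mathrm T}u_s|\le CZ$. ∎

**Lemma 5** Assume Formula (17), and suppose $\sum\ell_t\beta_t^2$ is at most a nonrandom constant. Let $Z_t=\sup_{s\ge s_t}|z_s|$, with $z$ restarted at $s_t$. Then $Z_t\to0$ with probability one, and $\sup_tZ_t$ is square integrable.

**Proof** Let $X_s(k)$ be the sum of the terms $\beta\eta$ over presentations of sample $k$ before time $s$. The martingale $X_s$ is bounded in $L^2$. It therefore converges with probability one, and $\sup|X_s|\in L^2$ by Doob's inequality.

Put $y_s=z_s-(X_s-X_{s_t})$. At a presentation of sample $k$ with rate $\beta$,
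$$y_{s+1}(k)=(1-\beta)y_s(k)-\beta\big(X_s(k)-X_{s_t}(k)\big).$$
Since $\beta/(1-|1-\beta|)\le\bar\beta/(2-\bar\beta)$, induction gives $Z_t\le C\sup_{s\ge s_t}|X_s-X_{s_t}|$. ∎

**Proof of Theorem 3**

a) Divide all sufficiently late cycles into long blocks. Since $|1-\beta_t|\le1$, restarting $z$ at the beginning of a block changes it by at most $|z_{\rm in}|$. Iterating Lemma 4 gives the assertion.

b) Lemmas 4 and 5 give convergence with probability one in the same way. In either of the two additional cases, $\delta_t\le\varepsilon\beta_t\mu_t$ holds from a nonrandom time onward, and $r_s$ is square integrable at that time. The two lemmas then give $\sup_s|r_s|\in L^2$, and dominated convergence applies.

c) Put $\bar f=\sum_kA_k$. In cycle $t$ we have $f_s=t\bar f+O(1)$, so $p_k(f_s)=p_k(\bar f)+O(1/t)$. Let $\tilde r_s$ be the error with counts frozen at $\bar f$, under the same order and noises. Let $\Psi_{s,i}$ be the transition map from time $i$ to time $s$ of the noiseless frozen error recursion on the range of $A^{\mathrm T}$. Then
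$$r_s=\tilde r_s+\sum_{i<s}\Psi_{s,i+1}w_i,$$
where $w_i$ lies in that range and $|w_i|\le C(\beta_t/t)(|r_i|+|\eta_i|)$ for $i$ in cycle $t$.

At most $n$ steps separate any time from the next cycle. Lemma 3 and Theorem 2 therefore show that $\Psi_{s,i}$ is uniformly bounded and tends to zero for each fixed $i$. By the proof of b), $\tilde r_s\to0$ and $\sup|\tilde r_s|\in L^2$. Since $\sum\beta_t/t<\infty$, Gronwall's inequality gives, with a nonrandom $C'$ depending also on the rates,
$$\sup_s|r_s|\le C'\Big(\sup_s|\tilde r_s|+\sum_t\frac{\beta_t}t\sum_{s_t\le i<s_{t+1}}|\eta_i|\Big)\in L^2 .$$
Thus $\sum|w_i|<\infty$ with probability one. Both assertions follow by dominated convergence.

d) Let block $i$ consist of the cycles $2^i\le t<2^{i+1}$. On this block, $\sum\beta_t\mu_t$ is at least a positive multiple of $2^{i(2-\alpha)}$. All counts, and the total number of presentations so far, are $o(2^{i(2-\alpha)})$. Hence, for large $i$, the block is long, satisfies the hypothesis of Lemma 4, and ends before time $4^i$.

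Take $i$ so large that $b_i:=\beta_{2^i}\le1$, and fix $k$. Let $\omega_s$ be the current rate if $s$ lies in block $i$ and $k_s=k$, and zero otherwise. The restarted error, extended by zero before the block and held constant after it, obeys $z_{s+1}(k)=(1-\omega_s)z_s(k)+\omega_s\eta_s$. Convexity of the exponential gives
$$\mathbb E(e^{\lambda z_{s+1}(k)}\mid\mathcal F_s)\le e^{(1-\omega_s)\lambda z_s(k)+\omega_s\lambda^2\sigma^2b_i/2}\le e^{\lambda z_s(k)}+e^{\lambda^2\sigma^2b_i/2}.$$
Therefore $\mathbb Ee^{\lambda z_s(k)}\le(1+s)e^{\lambda^2\sigma^2b_i/2}$, and
$$\mathbb P\big(|z_s(k)|>\sqrt{8\sigma^2b_i\,i}\,\big)\le2(1+s)e^{-4i}.$$
These probabilities have a finite sum over $k$, $s\le4^i$, and $i$. By the Borel–Cantelli lemma and Lemma 4, the error norms $x_i$ at the beginnings of the blocks eventually satisfy
$$x_{i+1}\le x_i/2+O(2^{-i\alpha/2}\sqrt i).$$
Since $2^{-\alpha/2}>1/2$, we get $x_i=O(2^{-i\alpha/2}\sqrt i)$. Lemma 4 extends this bound over each block. ∎

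## 3 A Divergent Example

We now show that the order $t\beta_t$ is critical. The assumption $\inf t\beta_t>0$ below is needed for $\ell_t=O(t\beta_t)$ to be possible at all.

**Theorem 4** There is a CMAC with $g=4$, 28 samples, 14 active cells, and representable outputs that has the following property. For every nonincreasing sequence $\beta_t\in(0,1]$ with $\inf t\beta_t>0$, there is a nonrandom order with $\ell_t=O(t\beta_t)$ such that noiseless CA-CMAC with running counts and $W_0=0$ has $\sup_s|r_s|=\infty$.

**Proof** *The samples.* The cells are $0,\dots,6$ and their copies $0',\dots,6'$. For each set $I$ containing one cell from each of $\{1,4\}$, $\{2,5\}$, $\{3,6\}$, take the *working sample* $\{0\}\cup I$ and its copy. Also take the twelve *idle samples* $\{j,k,j',k'\}$ with $j\in\{0,1,4\}$ and $k\in\{2,3,5,6\}$.

These patterns arise from ordinary CMAC addressing without hashing. Put cell 0 in layer 0, and cells $l,l+3$ in layer $l$ for $l=1,2,3$. For the copies, exchange layers 0 and 1, and layers 2 and 3. Each sample then has one cell in each layer. Use one input coordinate for each cell. For a cell of layer $l$, give this coordinate the value $4-l$ if the sample activates the cell, and $3-l$ otherwise. The quantizer $x\mapsto\lfloor(x+l')/4\rfloor$ of layer $l'$ separates these values exactly when $l'=l$, as required.

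Let $Y=A^{\mathrm T}W^\circ$, where $W^\circ(2)=-1$, $W^\circ(2')=1$, and the other entries are zero. We always present a working sample immediately followed by its copy. After each such pair, copied cells have equal counts and opposite entries of $W-W^\circ$. Idle samples thus have zero error and change only the counts.

It suffices to follow $e=(x,y_1,\dots,y_6)$, the entries of $W-W^\circ$ at cells $0,\dots,6$. Put $y(I)=\sum_{j\in I}y_j$. The error of a working sample is $\rho_I=x+y(I)$. Since $\beta_t\le1$, its presentation replaces $x$ by a convex combination of $x$ and $-y(I)$. Over any interval of time, therefore,
$$\sup|x|\le\max\{|x_{\rm initial}|,\ 3\sup|y|\}. \tag{18}$$

Put $d_l=y_l-y_{l+3}$. We use three pairs of working samples.

| $i$ | $I_i$ | $I'_i$ | $y(I_i)-y(I'_i)$ |
|---|---|---|---|
| 1 | $\{1,5,6\}$ | $\{4,2,3\}$ | $d_1-d_2-d_3$ |
| 2 | $\{4,2,3\}$ | $\{1,5,3\}$ | $d_2-d_1$ |
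| 3 | $\{4,2,3\}$ | $\{1,2,6\}$ | $d_3-d_1$ |

Let $T_i$ be the linear map that changes only $y_i$ and makes the last entry of row $i$ zero. Applying $T_1,T_2,T_3$ in turn doubles $d_2+d_3$. We make the algorithm imitate these maps.

*The order.* Choose a large integer $H$, and then a much larger integer $\nu$. In the estimates below, $O(\cdot)$ has absolute constants, and $o(\cdot)$ refers to $\nu\to\infty$ with $H$ and the rates fixed, uniformly in time. Put
$$q_t=\lceil\nu^3t\beta_t\rceil,\qquad\Phi_m=\Phi_0H^m,\qquad\Gamma_t=\Phi_1+q_1+\dots+q_{t-1}.$$
For large $\nu$ we have $q_t\le2\nu^3t\beta_t$. Monotonicity gives $\Gamma_t\ge\nu^3\beta_tt(t-1)/2$. We can therefore choose the integer $\Phi_0$ so large that $q_t\le\Gamma_t/\nu$ for all $t$.

Phase $m\ge1$ consists of the cycles with $\Phi_m\le\Gamma_t<\Phi_{m+1}$. Let $i_m$ run through $1,2,3,1,2,3,\dots$. At the start of cycle 1, present each idle sample avoiding cell 0 exactly $\Phi_0$ times. Then present each idle sample avoiding cells 0 and $i_1$ another $\Phi_1$ times. Apart from this preparation, cycle $t$ of phase $m$ has four parts.

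1. Present $\{0,5,0',5'\}$ exactly $\nu^2$ times.
2. Present every sample once.
3. Present each idle sample avoiding cells 0 and $i_{m+1}$ exactly $q_t$ times.
4. Perform up to $\nu^2$ rounds, each presenting the working samples for $I_{i_m}$ and then $I'_{i_m}$.

Let $R$ be the value of $|e|$ at the start of the phase. Before each round, test whether both of its samples have errors of magnitude at most $R/\sqrt H$. Once the test succeeds, omit all remaining rounds of that phase. For $t\ge2$ we have $\ell_t\le5\nu^2+28+8q_t$, so $\ell_t/(t\beta_t)$ is bounded.

*The counts.* Fix a phase $m$, and write $i=i_m$ and $\Phi=\Phi_{m-1}$. In this phase $q_t\le H^2\Phi/\nu$, and $\sum q_t=\Phi_{m+1}-\Phi_m+o(\Phi)$. Part 3 adds between $q_t$ and $4q_t$ to each count that it does not avoid. The other parts add $O(\nu^2)=o(q_t)$ to each count.

Part 3 avoided cell $i$ in phase $m-1$, but not in phase $m-2$. The preparation supplies the corresponding increments for $m=1,2$. Thus, at the start of the phase (after the preparation if $m=1$),
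$$\Phi/2\le f(i)\le9\Phi,\qquad f(j)\ge H\Phi/2\quad(j\ne0,i). \tag{19}$$
Throughout the phase $f(0)=o(\Phi)$. At every working step in cycle $t$,
$$\nu^2t\le f(0)\le4\nu^2t,\qquad f(0)/4\le\gamma\le f(0), \tag{20}$$
where $\gamma$ is given by Eq. (1).

*One phase.* Normalize $R=1$. Let $y^*=T_iy$ at the start of the phase, and put $x^*=-y^*(I'_i)$ and $e^*=(x^*,y^*)$. Then $|x^*|\le3$ and $|y^*|\le5$, and both samples of a round have zero error at $e^*$. Consider
$$\mathcal E=\sum_{j=0}^6f(j)(e_j-e_j^*)^2 .$$
Initially $\mathcal E\le325\Phi$. While $\mathcal E\le400\Phi$, Formulas (18) and (19) give $|e|=O(1)$, and this remains true after one more step.

Suppose a working sample has error $\rho$ at $e$ and error $\rho^*$ at $e^*$. Before the counts are updated, its presentation changes $\mathcal E$ by
$$-\beta_t\gamma\rho\big((2-\beta_t)\rho-2\rho^*\big).$$
In part 2 this is $O(\nu^2t\beta_t)$. In part 4 it is at most $-\beta_t\gamma\rho^2$. Each count increment adds $O(1)$. Hence the increases of $\mathcal E$ in one cycle total $O(q_t)$.

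If the test fails, one of the two samples of the round has error at least $1/(2\sqrt H)$ in magnitude when presented. Indeed, the first step changes the second error by no more than the magnitude of the first error. By Formula (20), $\nu^2$ rounds contribute a decrease of at least
$$\frac{\nu^4t\beta_t}{16H}\ge\frac{\nu q_t}{32H}.$$

Take the shortest initial run of cycles of the phase with $\sum q_t\ge\Phi/\sqrt\nu$. Its sum is $o(\Phi)$, so the run lies within the phase, and by induction $\mathcal E\le400\Phi$ throughout it. If the test never succeeded in this run, the decreases would total at least $\sqrt\nu\,\Phi/(32H)$. This is impossible for large $\nu$.

The test therefore succeeds at a time when $\mathcal E\le400\Phi$. By Formula (19), $y_j-y_j^*=O(H^{-1/2})$ for $j\ne i$ at that time. The small error for $I'_i$ gives $x-x^*=O(H^{-1/2})$. The small error for $I_i$ then gives $y_i-y_i^*=O(H^{-1/2})$.

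Afterwards only part 2 changes $e$. While $|e|=O(1)$, it moves $y$ by $O(\nu^2t\beta_t/\Phi)$ per cycle, and hence by $O(H^2/\nu)$ in the rest of the phase. Formula (18) shows that $|e|=O(1)$ persists. Removing the normalization, we have at the end of the phase
$$|y-y^*|=O(R/\sqrt H),\qquad |x|\le3|y^*|+O(R/\sqrt H). \tag{21}$$

*Three phases.* Put $\psi=d_2+d_3$. Suppose that a phase with $i_m=1$ starts with
$$\psi>0,\qquad|y_4|,|y_5|,|y_6|\le\psi,\qquad|e|\le7\psi. \tag{22}$$
This holds initially with $\psi=1$. The vector $T_3T_2T_1y$ has $d_1=d_2=d_3=\psi$ and unchanged entries $y_4,y_5,y_6$. Its norm is therefore at most $2\psi$.

By Formula (21), the actual $y$ after three phases differs from this vector by $O(\psi/\sqrt H)$, and $|x|\le6\psi+O(\psi/\sqrt H)$. For large $H$, Formula (22) holds again, with a new value of $\psi$ at least $3/2$ times the old one. Thus $\psi$ is unbounded. Since $\psi=\rho_{\{1,2,3\}}-\rho_{\{1,5,6\}}$, so is the training error. ∎

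If noises satisfying Formula (17) are added along this order, then $\mathbb Er_s$ follows the noiseless recursion, and the mean square error is unbounded. For $\beta_t=1/t$ the cycle lengths are bounded, so conventional CMAC converges on the same noisy samples by Theorem 3b).

## 4 Conclusions

The convergence theorem of Ref. [6] extends to running counts, singular credit correlation matrices, and cycles of growing length in arbitrary order. For representable outputs and rates bounded away from 2, the condition $\ell_t=o(t\beta_t)$ ensures that the training error tends to zero whenever the error of a lookup table does. Theorem 4 shows that $\ell_t=O(t\beta_t)$ is not sufficient.

Zhang et al. concluded that credit assignment requires no convergence condition beyond those of CMAC. Theorem 3c) confirms this for their learning rates when each sample occurs once per cycle, but unequal cycles do require an additional condition.

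The results concern the outputs at the training inputs. Convergence of the individual weights under running counts is not asserted. The constants in the proof grow at least doubly exponentially with $N$, so the theorems identify the critical order of the cycle length without giving a practical numerical threshold.
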